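\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2cm]{geometry}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Exponential Instability of Deflation in the Dual Quaternion Power Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power method of Cui and Qi finds the eigenvalues of a dual quaternion Hermitian matrix one at a time, subtracting each computed eigenpair from the matrix. We ask how errors in the dual parts pass through these subtractions when every stage takes $k$ power steps. For prescribed starting vectors, we show that the worst-case growth over $\ell$ stages is $e^{\Theta(\ell)}$. We then prove that random starting vectors do not remove the instability. For every large $k$, there is a well-conditioned $n\times n$ matrix with real eigenvalues on which, with high probability, the method returns an eigenvalue with dual part of size at least $\exp(n^c)$. On the same run the standard parts are accurate and the computed eigenpairs reconstruct the matrix almost exactly. Deflation is the cause: simultaneous iteration, with the same starting vectors and the same $k$, returns dual parts of polynomial size.
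\end{abstract}

\section{Introduction}

Eigenvalues of dual quaternion Hermitian matrices are used in formation control \cite{QWL} and in the synchronization of rigid motions \cite{HBS,ZZS}. Qi and Luo \cite{QL} proved the spectral theorem for these matrices. In \cite{CQ}, Cui and Qi introduced a power method and proved its linear convergence to a strict dominant eigenpair. Their Algorithm~2 finds the other eigenvalues by Hotelling's deflation \cite{Ho}. Later work developed Rayleigh quotient iteration \cite{DWD}, the supplement matrix method \cite{QC}, and further power methods \cite{CZ,YQC}.

The justification of deflation in \cite[Lemma~4.3]{CQ} treats each eigenpair as exact. In practice a stage may reach its iteration limit first. For example, the mean residuals in \cite[Table~2]{CQ} are about $10^{-4}$ to $10^{-3}$ for $n=100$. This raises a question: \emph{what do inexact eigenpairs do to the dual parts of the eigenvalues computed after them?}

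For real symmetric matrices, Lin, Lu and Bai \cite{LLB} proved that Hotelling's deflation is backward stable if the deflated eigenvalues are moved well away from the wanted ones. Liao et al.\ \cite{LKBK} gave upper bounds on eigenvector errors under gap assumptions. Deflation by projection has guarantees that need no gaps \cite{AL,JK}. These results do not control the dual part, which is the derivative of the whole computation with respect to the matrix. Derivatives of the power method are used in machine learning \cite{WD}, and derivatives of convergent iterations are known to grow transiently \cite{SB}. We know of no earlier bound on their growth over the stages of inexact deflation.

In this paper, we show that this growth can be exponential. For prescribed starting vectors we determine its order (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Our main result, Theorem~\ref{thm:random}, fixes the matrix first and then draws the starting vectors independently at random. The growth is then at least $\exp(n^c)$ with probability tending to one. The mechanism has two parts. A new random vector transfers the dual part of the deflated subspace to the next eigenvector, with almost no loss. That dual part also perturbs the remaining matrix, which gives a strict gain.

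Section~\ref{sec:pre} fixes the notation and the algorithm. Sections~\ref{sec:fixed} and~\ref{sec:random} treat prescribed and random starting vectors. Section~\ref{sec:sim} gives the polynomial bound for simultaneous iteration, and Section~\ref{sec:final} lists some questions. Arithmetic is exact throughout.

\section{Dual Quaternion Matrices and Deflation}\label{sec:pre}

\subsection{Notation}

We write a dual quaternion scalar, vector or matrix as $\hat x=x+x'\eps$, where $\eps^2=0$. Here $x$ is the standard part and $x'$ is the dual part. For quaternion matrices, $\|\cdot\|$ is the spectral norm, $\tr$ is the real part of the trace, and $[M,N]=MN-NM$. We use the spectral theorem, interlacing and the law of inertia for quaternion Hermitian matrices. As in \cite{CQ}, $\|\hat x\|_2$ is the dual number $(\hat x^*\hat x)^{1/2}$ when $x\ne0$, and $\|\hat M\|_{F^R}^2=\|M\|_F^2+\|M'\|_F^2$.

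Let $\hat Q=A+B\eps$ be Hermitian, and let $\alpha_1\ge\dots\ge\alpha_n$ be the eigenvalues of $A$. They are the standard parts of the eigenvalues of $\hat Q$. The dual parts are the eigenvalues of the compressions of $B$ to the eigenspaces of $A$ \cite{QL}, so they have modulus at most $\|B\|$. If $f$ is a real polynomial or entire power series, then in an eigenbasis of $A$,
\begin{equation}\label{eq:dd}
\big(f(\hat Q)'\big)_{ab}=\frac{f(\alpha_a)-f(\alpha_b)}{\alpha_a-\alpha_b}\,B_{ab}.
\end{equation}
This follows by expanding $\hat Q^j$. A divided difference at equal points means the derivative.

\subsection{The deflation algorithm}

We study \cite[Algorithm~2]{CQ} with $k$ power steps in every stage. Given quaternion starting vectors $z_1,z_2,\dots$, put $\hat Q_1=\hat Q$ and
\begin{equation}\label{eq:alg}
\hat u_i=\frac{\hat Q_i^kz_i}{\|\hat Q_i^kz_i\|_2},\qquad
\hat\lambda_i=\hat u_i^*\hat Q_i\hat u_i,\qquad
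\hat Q_{i+1}=\hat Q_i-\hat\lambda_i\hat u_i\hat u_i^*.
\end{equation}
Write $\hat Q_i=A_i+B_i\eps$, $\hat r_i=\hat Q_i\hat u_i-\hat u_i\hat\lambda_i$ and $\hat p_i=\hat Q_i^{k-1}z_i/\|\hat Q_i^kz_i\|_2$. Since $\re(u_i^*u_i')=0$ and $\hat u_i=\hat Q_i\hat p_i$, we have
\begin{align}
\lambda_i'&=u_i^*B_iu_i+2\re(r_i^*u_i'),\label{eq:lam}\\
\hat Q_{i+1}&=(I-\hat\lambda_i\hat u_i\hat p_i^*)\hat Q_i.\label{eq:fac}
\end{align}
All dual parts in \eqref{eq:alg} depend linearly on $B$.

\section{Deflation with Prescribed Starting Vectors}\label{sec:fixed}

A unit vector $z_i$ has {\bf overlap} $\eta$ if its projection onto the eigenspace of the largest eigenvalue of $A_i$ has norm at least $\eta$.

\begin{Thm}\label{thm:upper}
For $\alpha,\eta>0$ there is a constant $C_0$ with the following property. Suppose that $0\preceq A\preceq I$, $\alpha_\ell\ge\alpha$, $\|B\|_F\le1$, $k\ge C_0\ell$, and $z_1,\dots,z_\ell$ have overlap $\eta$. Then $|\lambda_j'|\le C_0^j$ for $j\le\ell$.
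\end{Thm}

\begin{proof}
Here $C$ denotes constants that depend only on $\alpha$ and $\eta$. By interlacing, the largest eigenvalue $a_j$ of $A_j$ is at least $\alpha$. We claim that the spectrum of $A_j$ lies in $[-\alpha/2,1]$. If it does, then $|(a_j-x)x^k|\le Ca_j^k/k$ on the spectrum. Since $\|A_j^kz_j\|\ge\eta a_j^k$,
\begin{equation}\label{eq:res}
\|r_j\|\le\|(a_jI-A_j)u_j\|\le C/k.
\end{equation}
Thus $\lambda_j>0$ and $A_{j+1}\preceq A_j$. With $\Pi=I-u_ju_j^*$ we have $A_{j+1}=\Pi A_j\Pi+r_ju_j^*+u_jr_j^*$. So each stage extends the negative part of the spectrum by at most $C/k$, and the claim follows by induction.

Let $P_j$ be the spectral projector of $A_j$ for $(a_j/2,a_j]$, and put $M_j=k\|P_jB_jP_j\|_F+\|B_j\|_F$. The divided difference of $x^k$ at two eigenvalues has modulus at most $ka_j^{k-1}$, and at most $2a_j^{k-1}$ if one of them is outside $(a_j/2,a_j]$. Hence \eqref{eq:dd} gives $\|u_j'\|\le CM_j$. By \eqref{eq:res}, $\|(I-P_j)u_j\|\le C/k$, so \eqref{eq:lam} gives $|\lambda_j'|\le CM_j/k$.

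We have $A_{i+1}u_i=r_i$, and $\|p_l\|\le C$ for all $l$. Thus \eqref{eq:fac} yields $\|P_ju_i\|\le(2/\alpha)\|A_ju_i\|\le C^{j-i}/k$ for $i<j$. Substituting these bounds in
\[
B_j=B-\sum_{i<j}\big(\lambda_i'u_iu_i^*+\lambda_iu_i'u_i^*+\lambda_iu_i(u_i')^*\big)
\]
gives $M_j\le2k+\sum_{i<j}C^{j-i}M_i$. By induction, $M_j\le2k(2C)^{j-1}$.
\end{proof}

The exponential growth does occur. The next theorem applies, for instance, when the starting vectors are coordinate vectors.

\begin{Thm}\label{thm:lower}
Let $\ell\ge2$, $n\ge2\ell$ and $k\ge30\ell$. Let $Z=[z_1,\dots,z_\ell]$ have unit columns, with $Z^*Z\succeq I/2$. Then there is an $n\times n$ Hermitian matrix $\hat Q$ with $\|B\|_F=1$ such that
\begin{itemize}
\item[(i)] $A$ has rank $\ell$, its nonzero eigenvalues are distinct and lie in $[4/5,1]$, and every $z_j$ has overlap $10^{-4}$;
\item[(ii)] $|\lambda_j-\alpha_j|\le6/k$ for all $j\le\ell$, but $|\lambda_\ell'|\ge2^{\ell-1}$.
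\end{itemize}
\end{Thm}

\begin{proof}
Put $\sigma=3/k$, $q=1-2\sigma$ and $\omega=q^k\in[10^{-3},e^{-6}]$. First apply one stage to $\diag(1+b\eps,q)$, starting from $(\omega,1)$. The squared first coordinate of $\hat u$ is $(1+kb\eps)/2$. So the deflated matrix has trace $1-\sigma-\frac52b\eps$ and determinant $-\sigma^2-\sigma b\eps$. Its standard eigenvalues $\mu$ and $-\nu$ satisfy $\mu\ge1-\sigma\ge0.9$, $\nu>0$ and $\mu+\nu\le1$. The dual part of the first eigenvalue is
\begin{equation}\label{eq:double}
-\chi b,\qquad\text{where }\chi=\frac{5\mu/2-\sigma}{\mu+\nu}\ge2.
\end{equation}
The first coordinate $s$ of its unit standard eigenvector satisfies $s^2=\frac12+\sigma/(\mu+\nu)\le0.64$. By homogeneity, \eqref{eq:double} also holds for $\diag(a+b\eps,qa)$ with $a>0$.

Now take $\hat Q=\diag(1+\eps,q,q\mu,\dots,q\mu^{\ell-2})$. Inductively, $\hat Q_j$ is the direct sum of a $j\times j$ block and $\diag(q\mu^{j-1},\dots,q\mu^{\ell-2})$. The standard part of the block has one positive eigenvalue $\mu^{j-1}$, with unit eigenvector $c_j$. Put $b_j=c_j^*B_jc_j$.

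For $j<\ell$, start stage $j$ from $y_j=\omega c_j+e_{j+1}$. The plane spanned by $c_j$ and $e_{j+1}$ contains $y_j$ and is invariant under $A_j$. The blocks of $\hat Q_j$ that couple it to its complement are multiples of $\eps$. Since $\eps^2=0$, the compression of $\hat Q_{j+1}$ to this plane is given by the $2\times2$ calculation. This continues the induction, with $b_{j+1}=-\chi b_j$. Start the last stage from $y_\ell=c_\ell$. Then $r_\ell=0$, and \eqref{eq:lam} gives $\lambda_\ell'=(-\chi)^{\ell-1}$. Also $\lambda_j=(1-\sigma)\mu^{j-1}$ for $j<\ell$, and $\lambda_\ell=\mu^{\ell-1}$. This gives (ii), and $\alpha_\ell\ge q^\ell\ge4/5$.

It remains to replace $Y=[y_1,\dots,y_\ell]$ by $Z$. Since $|c_i^*c_j|\le0.8^{|i-j|}$, we have $\|[c_1,\dots,c_\ell]\|\le3$ and $\|Y\|\le2+3\omega$. Hence $G=Z^*Z-Y^*Y/9\succeq0$. The $n\times\ell$ matrix with row blocks $Y/3$, $G^{1/2}$ and $0$ has the same Gram matrix as $Z$, so it equals $V^*Z$ for a unitary $V$. With starting vectors $z_j$, the matrix $V(\hat Q\oplus0)V^*$ gives the same $\hat\lambda_j$, and the overlaps are at least $\omega/3$.
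\end{proof}

\section{Deflation with Random Starting Vectors}\label{sec:random}

The matrix in Theorem~\ref{thm:lower} depends on the starting vectors. We now fix the matrix first. Let $n=Rm$ and
\begin{equation}\label{eq:HB}
H=-\diag(0\cdot I_m,\,1\cdot I_m,\dots,(R-1)I_m),\qquad
B=(e_1e_{m+1}^*+e_{m+1}e_1^*)/\sqrt2.
\end{equation}
All eigenvalues of $\hat Q=I+H/k+B\eps$ are real, because $B$ compresses to zero on each eigenspace of $H$. They lie in $[1/2,1]$ if $k\ge2R$.

\begin{Thm}\label{thm:random}
There are a constant $c>0$, a sequence of pairs $(R,m)$ with $n=Rm\to\infty$, and numbers $k_0(n)$ with the following property. Let $k\ge k_0(n)$, and apply \eqref{eq:alg} to $\hat Q=I+H/k+B\eps$ with independent, uniformly distributed quaternion starting vectors of norm one. Then, with probability $1-o(1)$ as $n\to\infty$,
\begin{itemize}
\item[(i)] $|\lambda_i-\alpha_i|\le6(\log n)/k$ for all $i$, and $\big\|\hat Q-\sum_{i=1}^n\hat\lambda_i\hat u_i\hat u_i^*\big\|_{F^R}\le k^{-1/2}$;
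\item[(ii)] $\max_i|\lambda_i'|\ge\exp(n^c)$.
\end{itemize}
\end{Thm}

In particular, the reconstruction error, called $e_L$ in \cite{CQ}, does not detect the failure.

We may take the $z_i$ to be standard quaternion Gaussian vectors, with each entry of mean square one. Let $L$ tend to infinity through multiples of $4$, and put
\[
\kappa=L^{-c_1},\quad\delta=L^{-c_2},\quad R=L^2/\delta,\quad m=L^{c_3},\quad\Lambda=\log n.
\]
The integers $c_1,c_2,c_3$ are fixed, each sufficiently large in terms of the preceding ones. In this section $C$ denotes absolute constants. The exponent in $L^{O(1)}$ may depend on $c_1$ and $c_2$, but not on $c_3$.

\subsection{The limit of many power steps}

Put $\hat H=H+B\eps$ and $\hat P_1=I$. Let $\hat v_i$ be the normalization of $\exp(\hat P_i\hat H\hat P_i)\hat P_iz_i$, and put
\[
\hat\mu_i=\hat v_i^*\hat H\hat v_i,\qquad\hat P_{i+1}=\hat P_i-\hat v_i\hat v_i^*.
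\]
This is well defined for all $i\le n$ almost surely.

\begin{Lem}\label{lem:limit}
Fix $n$ and such starting vectors. As $k\to\infty$, we have $k(\lambda_i-1)\to\mu_i$, $\lambda_i'\to\mu_i'$ and $\|\hat Q_{n+1}\|_{F^R}=O(1/k)$.
\end{Lem}

\begin{proof}
This is a limit of Zeno type \cite{MS}. By linearity in $B$, it suffices to apply \eqref{eq:alg} to $I+\hat H/k$ and show that $k(\hat\lambda_i-1)\to\hat\mu_i$ and $\hat Q_{n+1}=O(k^{-2})$. Limits and bounds refer to both parts.

We show by induction that $\hat Q_i=\hat\Pi+\hat K/k$, where $\hat\Pi$ is a Hermitian projector, $\hat\Pi\to\hat P_i$, $\hat K$ is bounded, and $\hat\Pi\hat K\hat\Pi\to\hat P_i\hat H\hat P_i$. Expanding in powers of $\hat K/k$ shows that $\hat Q_i^j$ is bounded for $j\le k$. Hence, for $1\le j\le k$,
\[
(I-\hat\Pi)\hat Q_i^j=O(1/k),\qquad
\hat\Pi\hat Q_i^{j+1}=(I+\hat\Pi\hat K\hat\Pi/k)\hat\Pi\hat Q_i^j+O(k^{-2}).
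\]
It follows that $\hat Q_i^k\to\exp(\hat P_i\hat H\hat P_i)\hat P_i$, so $\hat u_i\to\hat v_i$. The normalization $\hat t$ of $\hat\Pi\hat u_i$ equals $\hat u_i+O(1/k)$, and $\hat\lambda_i=1+\hat t^*\hat K\hat t/k+O(k^{-2})$. The induction continues with $\hat\Pi-\hat t\hat t^*$ and $\hat K+k(\hat t\hat t^*-\hat\lambda_i\hat u_i\hat u_i^*)$.

Both $\hat r_i$ and $\hat p_i-\hat u_i$ are $O(1/k)$, and $\hat r_i^*\hat u_i=0$. Thus
\[
\hat Q_{i+1}\hat p_i=\hat u_i\hat r_i^*\hat p_i=\hat u_i\hat r_i^*(\hat p_i-\hat u_i)=O(k^{-2}).
\]
By \eqref{eq:fac}, $\hat Q_{n+1}\hat p_i=O(k^{-2})$ for all $i$. The $\hat p_i$ converge to an orthonormal basis, so $\hat Q_{n+1}=O(k^{-2})$.
\end{proof}

We next find a recursion for the dual parts. Let $H_i$ be the compression of $H$ to the range of $P_i$, with eigenvalues $x_1\ge x_2\ge\cdots$. Write $P_i'=X_i+X_i^*$ with $X_i=(I-P_i)X_iP_i$, and put
\begin{equation}\label{eq:Y}
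Y_i=P_iBP_i+P_iHX_i+X_i^*HP_i.
\end{equation}
The unitary matrix $\hat U=I+(X_i-X_i^*)\eps$ satisfies $\hat P_i=\hat UP_i\hat U^*$, and $\hat U^*\hat H\hat U$ compresses to $H_i+Y_i\eps$. Hence $\hat U^*\hat v_i$ is the normalization of
\begin{equation}\label{eq:frame}
e^{H_i+Y_i\eps}(P_iz_i+X_i^*z_i\eps).
\end{equation}
In an eigenbasis of $H_i$, define
\begin{equation}\label{eq:J}
\rho=\diag(\rho_a)=\frac{e^{2H_i}}{\tr e^{2H_i}},\qquad
J_{ab}=\frac{\sqrt{\rho_a}-\sqrt{\rho_b}}{x_a-x_b}\,(Y_i)_{ab},
\end{equation}
where the last quotient is $\sqrt{\rho_a}$ if $x_a=x_b$. By \eqref{eq:dd} and \eqref{eq:frame}, $(I-P_i)v_i'=X_iv_i$ and
\begin{equation}\label{eq:xi}
\xi_i:=P_{i+1}v_i'=\frac{P_{i+1}(\rho^{1/2}X_i^*z_i+JP_iz_i)}{\|\rho^{1/2}P_iz_i\|}.
\end{equation}
Taking dual parts in $\hat P_{i+1}=\hat P_i-\hat v_i\hat v_i^*$ gives
\begin{equation}\label{eq:rec}
X_{i+1}=X_iP_{i+1}-v_i\xi_i^*,\qquad
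Y_{i+1}=P_{i+1}(Y_i-Hv_i\xi_i^*-\xi_iv_i^*H)P_{i+1}.
\end{equation}
Since $X_1=0$ and $v_i^*X_i=0$, we have $\|X_i\|_F^2\le\sum_{j<i}\|\xi_j\|^2$.

\subsection{The spectrum of the standard part}

Put $h_i=-i/m$ and $\theta_i=\lfloor h_i\rfloor-L-\frac12$. The first step of the next proof locates the spectrum of $H_i$ within $O(\log n)$, in the spirit of \cite{AL}. We need the finer accuracy $O(\log\log n)$.

\begin{Lem}\label{lem:spec}
With probability $1-o(1)$, we have $|\mu_i-h_i|\le5\Lambda$ for all $i\le n$, and for all $i\le n/2$,
\begin{itemize}
\item[(a)] $h_i-a/m\le x_a\le h_i-a/m+6\log\Lambda$ for $a\le n/4$;
\item[(b)] $H_i$ has no eigenvalue within $1/4$ of $\theta_i$.
\end{itemize}
\end{Lem}

\begin{proof}
Interlacing gives $x_a\ge h_i-a/m$ for all $i$ and $a$, and shows that $x_a$ does not increase with $i$. Choose an eigenbasis of $H_i$ before $z_i$ is drawn. The squared moduli $\gamma_a$ of the coordinates of $z_i$ are independent, with density $4\gamma e^{-2\gamma}$. Those of $v_i$ are $\pi_a=\rho_a\gamma_a/\sum_b\rho_b\gamma_b$. By a union bound and Chernoff's inequality, the following holds at every stage with probability $1-o(1)$: $\gamma_1\ge1/n$, all $\gamma_a\le3\Lambda$, and every run of at least $\Lambda^2$ consecutive $\gamma_a$ has mean at least $1/2$. We assume this in Steps 1 and 2.

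Let $N_i(x)$ count the eigenvalues of $H_i$ above $x$, and let $\bar N_i(t)=\int_{t-1}^tN_i(x)\,dx$. Then $\bar N_1(t)\le m(1-t)$ for $t\le0$. For $t<x_1$ and $s=\sum_{x_a\le t}\pi_a$, we claim that
\begin{equation}\label{eq:count}
\bar N_{i+1}(t)\le\bar N_i(t)-1+2s(x_1-t+1).
\end{equation}
This is trivial if $s\ge1/2$. By the law of inertia, $N_{i+1}(x)=N_i(x)-1$ whenever $\sum_a\pi_a/(x_a-x)>0$. For $x\in(t-1,t)$ outside the spectrum, this can fail only if
\[
\sum_{x_a\le t}\frac{\pi_a}{x-x_a}\ge\frac{1-s}{x_1-t+1}.
\]
Boole's identity \cite{Bo} says that the set where the left side is at least $y>0$ has length $s/y$. This proves \eqref{eq:count}.

\emph{Step 1.} We have $s\le n^3e^{-2(x_1-t)}$. If $t\le x_1-4\Lambda$ at stage $i$, then the last term of \eqref{eq:count} is at most $n^{-3}$ at every earlier stage. Thus
\begin{equation}\label{eq:deep}
N_i(t)\le\bar N_i(t)\le\bar N_1(t)-(i-1)+n^{-2}\le m(h_i-t+2).
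\end{equation}
Taking $t=x_a-4\Lambda$ gives
\begin{equation}\label{eq:rough}
x_a\le h_i-a/m+5\Lambda.
\end{equation}
The bound on $s$ also gives $x_1-4\Lambda-1\le\mu_i\le x_1$, so $|\mu_i-h_i|\le5\Lambda$. Now take the integer $t=\theta_i+\frac12$. On $(t-1,t)$, the function $N_1$ is constant, and $N_i-N_1+i-1$ is nonnegative, nonincreasing and integer valued. By \eqref{eq:deep}, it vanishes on $(t-1+n^{-2},t)$. This proves (b).

\emph{Step 2.} Let $i\le3n/4$ and $d=3\log\Lambda$. We claim that fewer than $m/\Lambda^2$ eigenvalues of $H_i$ exceed $t_1=h_i+d$. Otherwise every $H_j$ with $j<i$ has at least that many. Put $t=h_i+3$ and $u=h_j-h_i$. At stage $j$, by \eqref{eq:rough} and the lower bound on $x_a$,
\[
\sum_{x_a\le t}e^{2x_a}\gamma_a\le C\Lambda m(u+\Lambda)e^{2h_i},\qquad
\sum_ae^{2x_a}\gamma_a\ge\frac{m}{C\Lambda^2}e^{2h_i+2\max(u,d)}.
\]
So the last term of \eqref{eq:count} is at most $C\Lambda^3(u+\Lambda)^2e^{-2\max(u,d)}$. Its sum over $j<i$ is $O(m\Lambda^5de^{-2d})=o(m)$. Hence $\bar N_i(t)\le m(1-t)-(i-1)+o(m)<0$, a contradiction.

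\emph{Step 3.} Condition on any $H_i$ that satisfies \eqref{eq:rough} and the claim of Step 2. Put $t_2=t_1+2\log\Lambda$ and $\Psi_j=\tr(H_j-t_2I)_+$ for $j\ge i$. Jensen's inequality in an eigenbasis of $H_{j+1}$ gives $\Psi_{j+1}\le\Psi_j-\sum_a\pi_a(x_a-t_2)_+$. By Cauchy--Schwarz, $\EE\pi_a\ge\rho_a/\EE(\gamma_a\sum_b\rho_b\gamma_b)\ge2\rho_a/3$.

Suppose $\Psi_j>0$, and let $M\ge e^{2t_2}$ be the mean of $e^{2x_a}$ over $x_a>t_2$. Chebyshev's sum inequality gives $\sum_ae^{2x_a}(x_a-t_2)_+\ge M\Psi_j$. Also
\[
\tr e^{2H_j}\le mM/\Lambda^2+6\Lambda me^{2t_1}\le2mM/\Lambda^2.
\]
Thus $\EE(\Psi_{j+1}\mid H_j)\le(1-\Lambda^2/(3m))\Psi_j$, and $\EE\Psi_{i+m}\le nRe^{-\Lambda^2/3}$. By Markov's inequality and a union bound, with probability $1-o(1)$ the largest eigenvalue of $H_j$ is at most $h_j+5\log\Lambda+2$ for all $j\le3n/4$. (For $j\le m$ this is trivial.) The $a$th eigenvalue of $H_i$ is at most the largest eigenvalue of $H_{i+a-1}$, which proves (a).
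\end{proof}

Since $\Lambda=O(\log L)$, property (a) has the following consequence.
\begin{itemize}
\item[(c)] $\|\rho\|\le L/m$, and there are three groups of $m$ eigenvalues above $\theta_i$, at mutual distance at least $2$, on which $\rho_a\ge L^{-1/2}/m$.
\end{itemize}
For the groups, take the $m$ indices that follow $jm\lceil7\log\Lambda\rceil$, for $j=0,1,2$. Property (c) also holds if $\rho$ is formed only from the eigenvalues above $\theta_i$.

\subsection{The growth of the dual part}

Let $E_i$ be the spectral projector of $H_i$ for $(\theta_i,\infty)$. Put
\[
w_i=E_i+\delta(H_i-h_iI)E_i,\qquad K_i=E_i[H_i,Y_i]E_i,
\]
\[
W_i=\tr(X_iw_iX_i^*)+\kappa\tr(K_iw_iK_i^*).
\]
By \eqref{eq:HB}, $W_1\ge\kappa/2$. Call a stage $i<n/2$ {\bf regular} if (a) and (b) hold, $\|X_i\|_F\le e^{L/4}$, and $W_i\ge\kappa/L$. This depends only on $z_1,\dots,z_{i-1}$.

\begin{Lem}\label{lem:grow}
Condition on $z_1,\dots,z_{i-1}$, and suppose that stage $i$ is regular. There is an event $\mathcal G_i$ of probability at least $1-m^{-3/2}$ such that
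\[
\EE\,\frac{\mathbf 1_{\mathcal G_i}}{W_{i+1}}\le\Big(1-\frac{\delta}{4m}\Big)\frac1{W_i}.
\]
\end{Lem}

\begin{proof}
Write $z=z_i$ and $W=W_i$. In this proof, $H,X,Y,K,w$ denote the restrictions of $H_i-h_iI$, $X_i$, $E_iY_iE_i$, $K_i$, $w_i$ to the range of $E_i$. Thus $\|H\|\le2L$, and $w=I+\delta H$ lies between $I/2$ and $2I$. Form $\rho$ and $J$ on this space as in \eqref{eq:J}, and put
\[
g=E_iz,\quad y=\rho^{1/2}g,\quad v=y/\|y\|,\quad\Pi=I-vv^*,\quad r=\Pi Hv.
\]
A monic polynomial of degree at most two has modulus at least one on one of the groups in (c). Hence, by (c) and Bernstein's inequality, the following holds with probability at least $1-m^{-2}$:
\begin{equation}\label{eq:good}
\big|\|y\|^2-1\big|\le m^{-1/3},\qquad\|f(H)v\|^2\ge1/L\ \text{ for all real monic $f$ of degree $\le2$}.
\end{equation}

\emph{Step 1: restriction to the range of $E_i$.} Assume \eqref{eq:good} and $\|z\|\le n$. Let $g_1=(P_i-E_i)z$, and define
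\begin{equation}\label{eq:xi2}
\xi=\Pi(\rho^{1/2}X^*z+Jg+J_1g_1)/\|y\|.
\end{equation}
Here $J_1$ is the block of \eqref{eq:J} that maps the range of $P_i-E_i$ to that of $E_i$, with the present normalization of $\rho$. The vectors $X^*z$, $g$ and $g_1$ are independent. Put
\[
X_+=X\Pi-v\xi^*,\qquad H_+=\Pi H\Pi,\qquad K_+=[H_+,\ \Pi Y\Pi-r\xi^*-\xi r^*].
\]
The eigenvalues that we discarded lie below $h_i-L$, so $v_i=v+O(ne^{-L})$. Compressing $H_i$ to $v^\perp$ preserves the gap in (b), and the spectral projector of that compression above $\theta_i$ is $E_i-vv^*$. So the spectral projector of $H_{i+1}$ above $\theta_i$ differs from $E_i-vv^*$ by at most $n^Ce^{-L}$. By \eqref{eq:Y}, \eqref{eq:xi} and regularity, $X_i$, $Y_i$ and $\xi_i$ have norm at most $n^Ce^{L/4}$.

Consequently, by \eqref{eq:rec}, the value of $W_{i+1}$ computed with $\theta_i,h_i$ in place of $\theta_{i+1},h_{i+1}$ is within $e^{-L/3}$ of $\tr(X_+wX_+^*)+\kappa\tr(K_+wK_+^*)$. Lowering $\theta_i$ only adds nonnegative terms. Replacing $h_i$ by $h_{i+1}$ adds $\delta/m$ to each weight. Therefore
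\begin{equation}\label{eq:step1}
W_{i+1}\ge\Big(1+\frac\delta{2m}\Big)\Big(\tr(X_+wX_+^*)+\kappa\tr(K_+wK_+^*)-e^{-L/3}\Big).
\end{equation}

\emph{Step 2: a pointwise bound.} Since $v^*X=0$, expanding $\Pi w\Pi$ gives
\begin{equation}\label{eq:Xb}
\tr(X_+wX_+^*)\ge\tr(XwX^*)+\|\xi\|^2-\|Xv\|^2-\delta L^C\big(\|\xi\|^2+\|Xv\|^2+\|XHv\|^2\big).
\end{equation}
With $s=H_+r$ and $p=\Pi Yv-H_+\xi$, direct multiplication gives
\[
K_+=\Pi K\Pi+F,\qquad F=pr^*-rp^*+\xi s^*-s\xi^*.
\]
Let $q_0,q_1,q_2$ be obtained from $v,Hv,H^2v$ by Gram--Schmidt, whose coefficients are real here. Let $\Pi_2$ project onto their orthogonal complement. Then $\Pi_2r=\Pi_2s=0$ and $r^*q_2=0$, while $|s^*q_2|^2\ge1/L$ by \eqref{eq:good}. Thus
\[
\|F\|_F^2\ge\|\Pi_2Fq_2\|^2\ge\|\Pi_2\xi\|^2/L.
\]
Put $t=\|\Pi Yv\|+\sum_{j=0}^3\|KH^jv\|$. Replacing $K$ by $\Pi K\Pi$ lowers $\tr(KwK^*)$ by at most $Ct^2$. The cross term with $F$ is a sum of terms $\pm2\re(a^*K\Pi wb)$, where one of $a,b$ is $r$ or $s$ and the other is $p$ or $\xi$. Each of $r,s,\Pi wr,\Pi ws$ is a combination of $v,\dots,H^3v$ with real coefficients at most $L^C$. Since $K^*=-K$, the cross term has modulus at most $L^Ct(t+\|\xi\|)$. After enlarging $C$, we get
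\begin{equation}\label{eq:Kb}
\tr(K_+wK_+^*)\ge\tr(KwK^*)+\frac{\|\Pi_2\xi\|^2}{2L}-\frac{\|\xi\|^2}{10L}-L^Ct^2.
\end{equation}
Together, \eqref{eq:step1}--\eqref{eq:Kb} give $W_{i+1}\ge(1+\frac\delta{2m})(W+S-D)$, where
\begin{align*}
S&=\Big(1-\delta L^C-\frac\kappa{10L}\Big)\|\xi\|^2+\frac\kappa{2L}\|\Pi_2\xi\|^2,\\
D&=(1+\delta L^C)\|Xv\|^2+\delta L^C\|XHv\|^2+\kappa L^Ct^2+e^{-L/3}.
\end{align*}
Note that $S\ge0$, and that $D$ depends only on $g$.

\emph{Step 3: expectations.} Subtracting a real multiple of $I$ from $Y$ does not change $\xi$, $K$ or $t$. So we may assume $\tr(\rho Y)=0$, that is, $\tr(\rho^{1/2}J)=0$. Put
\[
\sigma_X=\|X\rho^{1/2}\|_F^2,\qquad\sigma_Y=\|J\|_F^2.
\]
Before the subtraction, \eqref{eq:Y} gives $\|Y\|_F\le1+2R\|X\|_F$. The subtraction multiplies this bound by at most $1+(n\|\rho\|)^{1/2}$. Since $W\ge\kappa/L$ and $\|\rho\|\le L/m$,
\begin{equation}\label{eq:small}
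\sigma_X+\sigma_Y\le L^{O(1)}W/m.
\end{equation}
The inequality $(1-e^{-x})/x\ge1/(1+x)$ for $x>0$ gives $\sum_{a,b}|Y_{ab}|^2\rho_b\le L^C\sigma_Y$. Hence $\EE\|Yy\|^2$ and $\EE\|KH^jy\|^2$, for $j\le3$, are at most $L^C\sigma_Y$.

A centered Gaussian vector $\zeta$ satisfies $\EE\|\zeta\|^4\le3(\EE\|\zeta\|^2)^2$. So the second moment of $D$ on the event \eqref{eq:good} is at most $L^{O(1)}W^2/m^2$. Let $\mathcal G$ be the event that \eqref{eq:good} holds and $D\le W/2$. It depends only on $g$, and fails with probability at most $L^{O(1)}/m^2$. Set $\mathcal G_i=\mathcal G\cap\{\|z\|\le n\}$.

To bound $\EE[\mathbf 1_{\mathcal G}/(W+S-D)]$ from above, we may set $g_1=0$. Indeed, as a function of one quaternion coordinate $q$ of $g_1$, the denominator has the form $a+b|q-q_*|^2$ with $a>0$ and $b\ge0$. Its reciprocal is superharmonic on $\mathbb R^4$, so its Gaussian mean is at most its value at $q=0$.

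Now let $g_1=0$ and $\zeta=\rho^{1/2}X^*z+Jg$. Then
\[
\EE\|\zeta\|^2=\sigma_X+\sigma_Y,\qquad\EE\|Xy\|^2=\sigma_X,\qquad\EE|y^*\zeta|^2\le C\|\rho\|(\sigma_X+\sigma_Y).
\]
The last bound uses $\EE(g^*\rho^{1/2}Jg)=\tr(\rho^{1/2}J)=0$. Given $g$, the vector $X^*z$ is centered, so
\[
\EE(\|\Pi_2\zeta\|^2\mid g)\ge\sigma_X-\sum_{j=0}^2\|X\rho^{1/2}q_j\|^2.
\]
On $\mathcal G$, the last sum is at most $L^C\sum_{j\le2}\|X\rho H^jg\|^2$, whose mean is at most $L^C\|\rho\|\sigma_X$.

Write $\EE_{\mathcal G}$ for integration over $\mathcal G$, and $\tau$ for any error of size at most $L^{O(1)}m^{-4/3}W$. By \eqref{eq:good}, \eqref{eq:small} and Cauchy--Schwarz on the complement of $\mathcal G$,
\[
\EE_{\mathcal G}\|\xi\|^2=\sigma_X+\sigma_Y+\tau,\qquad
\EE_{\mathcal G}\|Xv\|^2=\sigma_X+\tau,\qquad
\EE_{\mathcal G}\|\Pi_2\xi\|^2\ge\sigma_X+\tau.
\]
The leading terms $\sigma_X$ in $S$ and $D$ cancel, and we are left with
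\[
\EE_{\mathcal G}(S-D)\ge\Big(\frac{2\kappa}{5L}-\delta L^C\Big)\sigma_X+\big(1-(\kappa+\delta)L^C\big)\sigma_Y+\tau.
\]
Both coefficients are positive by the choice of $c_1$ and $c_2$. Also $\EE_{\mathcal G}(S-D)^2\le L^{O(1)}W^2/m^2$. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
\[
\EE_{\mathcal G}\frac1{W+S-D}\le\frac{1+L^{O(1)}m^{-4/3}}{W}.
\]
By the choice of $c_3$, the error term is $o(\delta/m)$. The factor $1+\delta/(2m)$ from Step 2 now gives the lemma.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:random}}

Lemma~\ref{lem:limit} holds almost surely, so we can choose $k_0(n)$ to pass from the limit to every $k\ge k_0(n)$ with a loss of $o(1)$ in probability. Since $|k(\alpha_i-1)-h_i|\le1$, part (i) follows from Lemmas~\ref{lem:limit} and~\ref{lem:spec}. Since $n$ is a fixed power of $L$, for (ii) it suffices to show that $\max_j|\mu_j'|\ge e^{L/5}$ with probability $1-o(1)$.

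Let $T$ be the first stage that is not regular, or $n/2$ if there is none. By Lemma~\ref{lem:grow}, the sequence
\[
\Big(1-\frac\delta{4m}\Big)^{-(i-1)}\frac1{W_i}\prod_{j<i}\mathbf 1_{\mathcal G_j},
\]
stopped at $T$, is a supermartingale with initial value at most $2/\kappa$. By Markov's inequality, with probability at least $1-2/L-nm^{-3/2}=1-o(1)$, all $\mathcal G_j$ with $j<T$ occur and
\[
W_T\ge\frac\kappa L\exp\Big(\frac{\delta(T-1)}{4m}\Big).
\]
Assume also the conclusions of Lemma~\ref{lem:spec}. If $T<n/2$, then regularity can fail only through $\|X_T\|_F>e^{L/4}$. If $T=n/2$, then $W_T\ge e^{L^2/9}$, and the same inequality follows from $W_T\le n^C(1+\|X_T\|_F^2)$. In both cases some regular stage $j$ has $\|\xi_j\|\ge e^{L/4}/\sqrt n$.

It remains to pass from $\xi_j$ to $\mu_j'$. Consider any regular stage $j$, with eigenbasis $\{f_a\}$ of $H_j$ and with $\rho$ as in \eqref{eq:J}. Put $g_a=f_a^*z_j$ and $t_a=\|X_jf_a\|+\|Y_jf_a\|$. By \eqref{eq:frame}, $\hat\mu_j$ is a quotient of two quadratic forms in $z_j$. Divide both by $\tr e^{2H_j}$, and let $\mathcal Q_1$ and $\mathcal Q_0$ be the dual parts of the numerator and the denominator. Then
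\[
\mathcal P(z_j):=\Big(\sum_l\rho_l|g_l|^2\Big)^2\mu_j'=\sum_l\rho_l|g_l|^2(\mathcal Q_1-x_l\mathcal Q_0)
\]
is a homogeneous quartic in the real coordinates of $z_j$. We bound its largest coefficient from below.
\begin{itemize}
\item The fourth power of a real coordinate of $g_a$ has coefficient $\rho_a^2(Y_j)_{aa}$.
\item The form $\mathcal Q_0$ contains the cross terms $2\rho_a\re(g_a^*(X_jf_a)^*z_j)$ and $2\beta_{ab}\re(g_a^*(Y_j)_{ab}g_b)$ for $b\ne a$. Here $\beta_{ab}\ge\rho_a/R$ by \eqref{eq:dd}. Suppose that a monomial in one of these terms has coefficients $\phi_0$ in $\mathcal Q_0$ and $\phi_1$ in $\mathcal Q_1$. For $l\ne a,b$, its product with the square of a real coordinate of $g_l$ has coefficient $\rho_l(\phi_1-x_l\phi_0)$ in $\mathcal P$. Taking $l$ in two different groups of (c), one of these coefficients has modulus at least $|\phi_0|/n$.
\end{itemize}
So the largest coefficient of $\mathcal P$ is at least $n^{-C}\max_a\rho_a^2t_a$. By orthogonality of Hermite polynomials, the same holds for $\|\mathcal P\|_{L^2}$, with another $C$.

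The Carbery--Wright inequality \cite{CW} says that a real polynomial of degree at most four in Gaussian variables satisfies $\Pr(|\mathcal P|<\eta\|\mathcal P\|_{L^2})\le C\eta^{1/4}$. Apply it with $\eta=n^{-8}$, conditionally on the earlier starting vectors. With probability $1-o(1)$, every regular stage $j$ satisfies
\begin{equation}\label{eq:anti}
|\mu_j'|\ge n^{-C}\max_a\rho_a^2t_a.
\end{equation}
At the stage found above, \eqref{eq:xi} and $\mathcal G_j$ give an index $a$ with $\sqrt{\rho_a}\,t_a\ge n^{-C}e^{L/4}$. Regularity gives $t_a\le n^Ce^{L/4}$, so $\rho_a\ge n^{-C}$. Now \eqref{eq:anti} yields $|\mu_j'|\ge n^{-C}e^{L/4}\ge e^{L/5}$. \qed

\section{Comparison with Simultaneous Iteration}\label{sec:sim}

In our examples, $k$ steps do not fully separate neighboring eigenvalues. This alone does not produce exponential errors. The proof below represents a subspace as a graph, as is usual in the analysis of subspace iteration \cite{HMT}.

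\begin{Thm}\label{thm:sim}
Suppose that $\alpha I\preceq A\preceq I$ with $\alpha>0$, and $\|B\|_F\le1$. Draw $z_1,\dots,z_n$ as in Theorem~\ref{thm:random}. Let $\hat u_1,\dots,\hat u_n$ be obtained from $\hat Q^kz_1,\dots,\hat Q^kz_n$ by Gram--Schmidt, and put $\hat\lambda_i=\hat u_i^*\hat Q\hat u_i$. With probability $1-O(1/n)$, we have $|\lambda_i'|\le Cn^8/\alpha$ for all $i$ and all $k\ge1$, where $C$ is an absolute constant.
\end{Thm}

\begin{proof}
Take the $z_i$ Gaussian and fix $j<n$. In an eigenbasis, write $A=D_1\oplus D_2$, where $D_1$ holds the $j$ largest eigenvalues. Split $[z_1,\dots,z_j]$ into the corresponding row blocks $Z_1,Z_2$. Put $\Omega=Z_2Z_1^{-1}$ and $\Omega_k=D_2^k\Omega D_1^{-k}$.

Write $\hat P=\sum_{i\le j}\hat u_i\hat u_i^*=P+(X+X^*)\eps$ with $X=(I-P)XP$. The ranges of $P$ and $I-P$ consist of the vectors $(x,\Omega_kx)$ and $(-\Omega_k^*y,y)$. Hence, for $0\le l\le k$,
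\[
\|A^{-l}P\|\le(1+\|\Omega\|)\alpha_j^{-l},\qquad\|(I-P)A^l\|\le(1+\|\Omega\|)\alpha_j^l.
\]
Taking dual parts in $\hat P\hat Q^kz_i=\hat Q^kz_i$ for $i\le j$ gives $X=\sum_{l=0}^{k-1}(I-P)A^lBA^{-l-1}P$. Thus $\|X\|_F\le k(1+\|\Omega\|)^2/\alpha$. Since $x^k(1-x)\le1/k$ on $[0,1]$,
\[
\|(I-P)AP\|_F\le\|D_2\Omega_k-\Omega_kD_1\|_F\le\|\Omega\|_F/k.
\]
Therefore
\[
\Big|\sum_{i\le j}\lambda_i'\Big|=\big|\tr(PB)+2\tr(X^*(I-P)AP)\big|\le\sqrt n+2(1+\|\Omega\|_F)^3/\alpha.
\]
For $j=n$ the sum is $\tr B$. The squared norm of a row of $Z_1^{-1}$ is the reciprocal of a variable with density $4\gamma e^{-2\gamma}$, so $\EE\|Z_1^{-1}\|_F^2=2j$. By independence, $\EE\|\Omega\|_F^2\le2n^2$. Markov's inequality gives $\|\Omega\|_F\le n^2$ for all $j$, with probability at least $1-2/n$. Subtracting consecutive partial sums finishes the proof.
\end{proof}

\section{Final Remarks}\label{sec:final}

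We have shown that deflation can multiply errors in the dual parts from stage to stage while the standard parts remain accurate, and that random starting vectors do not prevent this. The matrices in our examples depend on $k$, with gaps of order $1/k$. So the results are consistent with the convergence theorem of \cite{CQ} for a fixed matrix. They show that no iteration limit chosen from $n$ alone makes the dual parts reliable. Simultaneous iteration avoids the exponential growth.

We leave three questions open.
\begin{enumerate}
\item The exponent $c$ in our proof of Theorem~\ref{thm:random} is small. Can the growth with random starting vectors be $e^{\Omega(n)}$?
\item Theorem~\ref{thm:lower} needs only $k\ge30\ell$, but our $k_0(n)$ is not explicit. Does Theorem~\ref{thm:random}(ii) hold for $k$ polynomial in $n$?
\item Does the instability occur for the Laplacian matrices of long circles, the test family of \cite{CQ}?
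\end{enumerate}

\end{document}
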